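\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PG}{\mathrm{P}^{\Gamma}}
\newcommand{\RU}{1|\PG|\sum U_j}
\newcommand{\RW}{1|\PG|\sum w_jU_j}
\newcommand{\RX}{1|\PG|\max_p\sum U_j}
\newcommand{\BI}{1|T_{\max}\le\Delta,\,\sum U_j\le r|}

\title{A Fine-Grained View on Robust Scheduling with Budgeted Uncertainty:
Few Due Dates, Cliques, and a Single Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the parameterized algorithms of Goldberg and Shabtay for
minimizing the number of tardy jobs on a single machine under budgeted
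uncertainty can be improved or extended. For $n$ jobs with $k$ distinct due
dates, all at most $D$, their dynamic program has exponent $k-1$ in $D$. We
bound the best possible exponent from both sides by reductions to and from
clique problems. Let $\gamma$ and $\gamma_{\#}$ be the least constants such
that $r$-cliques in $q$-vertex graphs can be detected in $q^{\gamma r+o(r)}$
time and counted in $q^{\gamma_{\#}r+o(r)}$ time. Allowing any polynomial
dependence on $n$ for fixed $k\ge3$, the best exponent lies between
$\gamma(k-1)/2-1$ and $\gamma_{\#}k+o(k)$. With job weights of at most $D$, it
lies between $\gamma(k-1)$ and $\gamma_{\#}k+o(k)$. In particular, the exponent
can be lowered to $0.791k+8$, but not to $o(k)$ unless $r$-cliques can be
detected in $q^{o(r)}$ time. We also answer the two questions that Goldberg and
Shabtay ask about the variant in which tardy jobs are counted after the scenario
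is revealed. Even when only one job may deviate, this variant is strongly
NP-hard and, with numbers in binary, W[1]-hard with respect to the number of
jobs with nonzero deviations.
\end{abstract}

\section{Introduction}

The number of tardy jobs on a single machine can be minimized by the greedy
algorithm of \citet{Moore}. When processing times are subject to budgeted
uncertainty, the problem becomes NP-hard, and \citet{GS} give algorithms for it
under three parameterizations. This paper is about the limits of those
algorithms. We first review what is known and the measures of complexity that we
use.

\subsection{Robust Scheduling}

In the budgeted model of \citet{BS}, at most $\Gamma$ jobs take longer than
their nominal times. \citet{GS} call a job early only if it meets its due date
in every scenario. They prove that the resulting problem is W[1]-hard and in XP
with respect to $\Gamma$, and FPT with respect to the number $k_u$ of jobs with
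nonzero deviations. With respect to the number $k_d$ of distinct due dates, they
prove NP-hardness for $k_d=2$. For fixed $k_d$ they give a dynamic program (DP)
with running time $O(n^{k_d+1}D^{k_d-1}\log n)$, where $D$ may be taken to be
the second largest due date. Their hardness proofs use large numbers, so they do
not show whether the exponent of $D$ has to grow with $k_d$.

\citet{BPP} instead count the tardy jobs separately in each scenario and
minimize the largest count. We call this the \emph{ex post} variant. They prove
that it is NP-hard, and \citet{GS} note that their own hardness results also
apply to it. \citet[Section~6]{GS} ask whether it is in XP with respect to
$\Gamma$, and whether it is FPT with respect to $k_u$.

\subsection{Parameterized and Fine-Grained Complexity}

We use the classes FPT, W[1] and XP as in \citet{DF}. Lower bounds on the
exponents of pseudo-polynomial algorithms have usually been derived from the
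Exponential Time Hypothesis (ETH) or its strong form. The closest work of this
kind is that of \citet{BDW} on bin packing and parallel machines. However,
refutations of both hypotheses, and of the $k$-Clique conjecture, were announced
in 2026; see the accounts in \citet{Kutzkov} and \citet{JMN}. We use neither
these hypotheses nor their refutations. Our bounds are expressed through the
true cost of clique problems, whatever that cost is.

\begin{definition}
The constant $\gamma$ is the infimum of $c/r$ over all integers $r\ge3$ and
reals $c\ge2$ such that an $r$-clique in a $q$-vertex graph can be detected in
$O(q^c)$ time. The constant $\gamma_{\#}$ is defined in the same way for
counting $r$-cliques.
\end{definition}

By treating small cliques as vertices \citep{NP}, a ratio attained for one $r$
is attained asymptotically for all large $r$. Thus $\gamma=0$ means that
$r$-cliques can be detected in $q^{o(r)}$ time. Counting triangles by matrix
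multiplication gives $\gamma\le\gamma_{\#}\le\omega/3$, where $\omega<2.372$
\citep{ADVXXZ}. A recent preprint announces $\omega\le9/4$ \citep{OpenAI}.

\subsection{Outline of the Paper}

Section~\ref{sec:def} defines the problems and states the results.
Section~\ref{sec:dd} treats the number of distinct due dates.
Section~\ref{sec:post} treats the other two parameters in the ex post variant.
Section~\ref{sec:sum} lists the gaps that remain.

\section{Formal Definitions and Results}\label{sec:def}

\subsection{Problem Definition}

Each job $j\in[n]=\{1,\dots,n\}$ has a nominal time $\bar p_j$, a deviation
$\hat p_j$ and a due date $d_j$, all nonnegative integers. In a scenario
$p\in\PG$, at most $\Gamma\ge1$ jobs take time $\bar p_j+\hat p_j$ and the others
take time $\bar p_j$. A schedule $\sigma$ is an ordering of the jobs. Let
$U_j(\sigma,p)$ be $1$ if job $j$ completes after $d_j$ in scenario $p$, and $0$
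otherwise. We consider three objectives, each to be minimized over $\sigma$.
\begin{itemize}
\item In $\RU$, the problem of \citet{GS}, the objective is
$\sum_j\max_{p\in\PG}U_j(\sigma,p)$.
\item In $\RW$, the $j$th term is multiplied by a positive integer weight $w_j$.
\item In the ex post variant $\RX$, the objective is
$\max_{p\in\PG}\sum_jU_j(\sigma,p)$.
\end{itemize}
From now on, $D\ge2$ is an upper bound on all due dates and weights.

\subsection{Research Objectives and Results}

Let $\alpha(k)$ be the infimum of all $\alpha\ge0$ such that $\RU$ with $k_d=k$
can be solved in $O(n^gD^{\alpha})$ time for some constant $g$. The constant $g$
may depend on $k$ and $\alpha$. Define $\alpha_w(k)$ in the same way for $\RW$.
The DP of \citet{GS} shows that $\alpha(k)\le k-1$.

\begin{theorem}\label{thm:main}
For $k\ge3$,
\[
\frac{\gamma(k-1)}{2}-1\le\alpha(k)\le\alpha_w(k)
\qquad\text{and}\qquad
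\gamma(k-1)\le\alpha_w(k)\le\gamma_{\#}k+o(k).
\]
Also, $\alpha_w(k)\le\omega\lceil k/3\rceil+6<0.791k+8$. Unless
$\mathrm{FPT}=\mathrm{W[1]}$, there is no $f(k_d)(nD)^{O(1)}$-time algorithm for
$\RU$ with $f$ computable.
\end{theorem}

So, for large $k$, the exponent of the DP can be reduced by a constant factor,
and it cannot be made sublinear unless $\gamma=0$. If $\gamma=\gamma_{\#}$, then
the theorem determines the leading coefficient of $\alpha_w(k)$ exactly, and that
of $\alpha(k)$ within a factor of two.

\begin{theorem}\label{thm:post}
Problem $\RX$ with $\Gamma=1$ is strongly NP-hard. With $\Gamma=1$ and numbers
encoded in binary, it is also W[1]-hard with respect to $k_u$.
\end{theorem}

Both questions of \citet{GS} therefore have negative answers, the first unless
$\mathrm{P}=\mathrm{NP}$ and the second unless $\mathrm{FPT}=\mathrm{W[1]}$.

\subsection{A Key Property of Feasible Sets}

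A set $S$ of jobs is \emph{feasible} if some schedule completes all its jobs on
time in all scenarios. Solving $\RW$ amounts to finding a feasible set of maximum
weight. Let $d^{(1)}<\dots<d^{(k)}$ be the due dates. The \emph{class} $\ell(j)$
of job $j$ is given by $d_j=d^{(\ell(j))}$, and
$S_l=\{j\in S:\ell(j)\le l\}$. For a set $X$ of jobs, let
$W(X)=\max_{p\in\PG}\sum_{j\in X}p_j$. We write $x_+=\max\{x,0\}$. The following
facts are known \citep{BS,GS}, and we include the short proof.

\begin{lemma}\label{lem:feas}
\begin{enumerate}[label=(\roman*)]
\item A set $S$ is feasible if and only if $W(S_l)\le d^{(l)}$ for all $l\in[k]$.
\item For every $\mu\ge0$, we have
$W(X)\le\Gamma\mu+\sum_{j\in X}\bigl(\bar p_j+(\hat p_j-\mu)_+\bigr)$. Equality
holds when $\mu$ is the $\Gamma$th largest deviation in $X$, taken to be $0$ if
$|X|<\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In any schedule, the last job of $S_l$ is due by $d^{(l)}$ and completes no
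earlier than $W(S_l)$ in some scenario. Conversely, if $S$ is processed first and
in order of due dates, then its jobs of class $l$ always complete by $W(S_l)$.

(ii) Apply $\hat p_j\le\mu+(\hat p_j-\mu)_+$ to each deviating job. For the
stated $\mu$, the scenario in which the $\min\{\Gamma,|X|\}$ largest deviations
of $X$ occur attains the bound.
\end{proof}

\section{The Number of Distinct Due Dates}\label{sec:dd}

In this section $k=k_d$. We first reduce the scheduling problem to counting
cliques. We then show that $k$ due dates can simulate a circulation problem on
$k$ nodes, and finally encode large cliques in such circulations.

\subsection{A Faster Algorithm}

We replace the table of the DP by a Fourier sum, as \citet{LN} do for knapsack
problems, and evaluate the sum by splitting its variables into blocks, as in
\citet{Williams}. A job can appear in all $k$ constraints. The point is that,
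once a few aggregates are fixed, it depends on only two blocks.

\begin{proposition}\label{prop:alg}
Fix $k\ge r\ge3$. Suppose that $r$-cliques in $q$-vertex graphs can be counted in
$O(q^c)$ time, where $c\ge2$. Then $\RW$ with $k$ due dates can be solved in time
\[
O\bigl(n^{c\lceil k/r\rceil+O(r^2)}\,D^{c\lceil k/r\rceil+2r}\bigr).
\]
\end{proposition}

\begin{proof}
Discard the jobs with $\bar p_j+\hat p_j>D$, which are never early. It suffices
to compute the maximum weight of a feasible set. An optimal set is then found
with $n$ further calls, by deleting each job whose deletion preserves the
maximum. We allow classes to be empty.

A \emph{threshold vector} is a nondecreasing vector $\mu=(\mu_1,\dots,\mu_k)$
with entries in $\{0,\hat p_1,\dots,\hat p_n\}$. Given $\mu$, put
$p_j^{(l)}=\bar p_j+(\hat p_j-\mu_l)_+$ and $\tilde d^{(l)}=d^{(l)}-\Gamma\mu_l$.
The $\Gamma$th largest deviation in $S_l$ is nondecreasing in $l$. Hence, by
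Lemma~\ref{lem:feas}, $S$ is feasible if and only if some threshold vector
satisfies
\begin{equation}\label{eq:cons}
y_l:=\sum_{j\in S_l}p_j^{(l)}\le\tilde d^{(l)}\qquad\text{for all }l\in[k].
\end{equation}
Let $\Phi(\eta)=\sum\eta^{w(S)}$, where $w(S)$ is the weight of $S$ and the sum is
over all pairs $(S,\mu)$ satisfying~\eqref{eq:cons}. We need the degree of this
integer polynomial, which is at most $nD$. It suffices to evaluate $\Phi$ within
error $1/4$ at every $(nD+1)$th root of unity, because the inverse Fourier
transform and rounding then give its coefficients. Fix such a root $\eta$.

\paragraph{Groups of jobs.}
Split $[k]$ into $r$ consecutive nonempty blocks $I_1,\dots,I_r$ of size at most
$\lceil k/r\rceil$. Enumerate the last threshold $\nu_b=\mu_{\max I_b}$ of every
block. There are at most $(n+1)^r$ choices. For a job $j$ with $\ell(j)\in I_b$,
its \emph{exit block} is the least $e\ge b$ with $\hat p_j\le\nu_e$, or $r$ if
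there is none. Let $G_{i,e}$ be the set of jobs with class $i$ and exit block
$e$.

Call $S$ \emph{light} if $\sum_{j\in S\cap G_{i,e}}p_j^{(i)}\le D$ for all $i$
and $e$. Every set satisfying~\eqref{eq:cons} is light. Since $p_j^{(l)}$ is
nonincreasing in $l$, every light set has $0\le y_l<M:=krD+1$ for all $l$.

\paragraph{The Fourier sum.}
Let $\zeta$ be a primitive $M$th root of unity. For an integer $0\le y<M$, the
indicator of $y\le\tilde d^{(l)}$ equals
\[
\sum_{\theta\in\Z_M}\chi_l(\theta)\zeta^{\theta y},\qquad\text{where }
\chi_l(\theta)=\frac1M\sum_{0\le y'\le\tilde d^{(l)}}\zeta^{-\theta y'}.
\]
Multiply these $k$ identities and sum over all light sets. Lightness is a
separate condition on each group, so the contribution of $\mu$ to $\Phi(\eta)$ is
\begin{equation}\label{eq:fourier}
\sum_{\theta\in\Z_M^k}\ \prod_{l}\chi_l(\theta_l)\prod_{i,e}F_{i,e},
\end{equation}
where
\[
F_{i,e}=\sum_{\substack{T\subseteq G_{i,e}\\ \sum_{j\in T}p_j^{(i)}\le D}}\
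\prod_{j\in T}z_j
\qquad\text{and}\qquad
z_j=\eta^{w_j}\,\zeta^{\sum_{l\ge\ell(j)}\theta_lp_j^{(l)}}.
\]
Given the values $z_j$, the usual knapsack recursion computes $F_{i,e}$ with
$O(nD)$ arithmetic operations.

\paragraph{Each factor depends on at most two blocks.}
Enumerate also the residues modulo $M$ of
\[
X_b=\sum_{l\in I_b}\theta_l\quad(2\le b\le r)
\qquad\text{and}\qquad
Z_b=\sum_{l\in I_b}\theta_l\mu_l\quad(2\le b\le r-1).
\]
There are $M^{2r-3}$ choices. Consider $j\in G_{i,e}$ with $i\in I_b$, and the
contribution of a block $b'$ to the exponent of $\zeta$ in $z_j$.
\begin{itemize}
\item If $b'<b$, the block contributes nothing.
\item If $b<b'<e$, then $\hat p_j>\nu_{b'}\ge\mu_l$ for all $l\in I_{b'}$. The
block contributes $(\bar p_j+\hat p_j)X_{b'}-Z_{b'}$.
\item If $b'>e$, then $\hat p_j\le\nu_e\le\mu_l$ for all $l\in I_{b'}$. The block
contributes $\bar p_jX_{b'}$.
\end{itemize}
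All these contributions are fixed. So $F_{i,e}$ depends only on the variables of
blocks $b$ and $e$.

A \emph{state} of block $b$ is a tuple $(\mu_l,\theta_l)_{l\in I_b}$ that agrees
with the enumerated values and whose thresholds are nondecreasing and at least
$\nu_{b-1}$, where $\nu_0=0$. Each block has at most
$Q=((n+1)M)^{\lceil k/r\rceil}$ states. Choices of one state per block correspond
bijectively to the pairs $(\mu,\theta)$ that agree with the enumerated values.
The terms of~\eqref{eq:fourier} for these pairs therefore add up to
\begin{equation}\label{eq:clique}
\sum_{s_1,\dots,s_r}\ \prod_{b<e}A_{be}(s_b,s_e),
\end{equation}
where $s_b$ ranges over the states of block $b$. Here each factor
of~\eqref{eq:fourier} is assigned to one matrix $A_{be}$ whose two blocks include
those on which the factor depends. The matrices can be computed with $O(Q^2nD)$
arithmetic operations.

\paragraph{Counting cliques.}
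Every matrix entry has modulus at most $2^n$, and there are at most $((n+1)M)^k$
pairs $(\mu,\theta)$ in all. Computing the entries to $O(n+\log D)$ bits thus
keeps the total error below $1/4$. Each rounded matrix is a linear combination of
$O(n+\log D)$ matrices with entries in $\{0,1\}$, given by the signs and binary
digits of the real and imaginary parts. Expression~\eqref{eq:clique} is linear in
each matrix. For $0/1$ matrices, it counts the $r$-cliques of an $r$-partite
graph on at most $rQ$ vertices. The total time is therefore
\[
O\bigl(nD\cdot n^r\cdot M^{2r-3}\cdot(Q^2nD+Q^c)\cdot(n+\log D)^{O(r^2)}\bigr),
\]
which is within the stated bound.
\end{proof}

\begin{remark}
For unit weights, $D$ may be replaced by $d^{(k-1)}$, as in \citet{GS}, at the
cost of a factor polynomial in the input length. Once $\mu_k=\nu_r$ is fixed, the
early jobs of class $k$ may be taken to be those with the smallest $p_j^{(k)}$.
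Enumerate their number, subtract their total from $\tilde d^{(k)}$, and delete
the class. The remaining jobs satisfy $y_k\le y_{k-1}$, so the last right-hand
side can be capped at $d^{(k-1)}$.
\end{remark}

\subsection{Simulating Circulations by Due Dates}

Our lower bounds pass through the following problem. It is a relative of the
all-or-nothing flow problem studied by \citet{BCW}.

\begin{definition}
List circulation problem: We are given $k$ ordered nodes and $E$ arcs, each
directed from a smaller node to a larger one. Parallel arcs are allowed. Each arc
has a nonempty list of integer pairs. Choosing the pair $(u,v)$ removes $u$ units
from the tail and delivers $v$ units to the head. Determine whether one pair can
be chosen for each arc so that, at every node, the amount removed equals the
amount delivered. The instance is \emph{lossless} if $u=v$ in every pair.
\end{definition}

Due dates give inequalities, whereas a circulation needs equations. We let the
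weight of a job be the sum of its contributions to the $k$ inequalities, so that
reaching the target weight makes all of them tight. The numbers are scaled so
that this sum is the same for all lossless pairs.

\begin{lemma}\label{lem:sim}
Consider a list circulation instance with $k$ nodes, $E$ arcs and $N$ pairs in
total, whose numbers have absolute value at most $V\ge1$. In polynomial time, one
can construct an equivalent instance of the decision version of $\RW$ with $k$
due dates, $O(kN)$ jobs and $D\le f(k,E)NV$, where $f$ is computable. If the
given instance is lossless, then all jobs have the same weight.
\end{lemma}

\begin{proof}
We first encode the requirement of one pair per arc in the numbers. Index the
arcs by $e\in[E]$, and let $\tau_e=(E+1)^{e-1}$ and $T=(E+1)^E$. Replace each
pair $(u,v)$ of arc $e$ by $(u',v')=(Tu+\tau_e,\,Tv+\tau_e)$. Let $\delta_l$ be
the sum of $\tau_e$ over the arcs leaving node $l$, minus the sum over the arcs
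entering it. Then $\sum_l\delta_l=0$, and all of $|u'|,|v'|,|\delta_l|$ are at
most $V'=2TV$.

We claim that a collection of exactly $E$ list entries is a solution if and only
if
\begin{equation}\label{eq:tag}
\sum_{\text{entries leaving }l}u'-\sum_{\text{entries entering }l}v'=\delta_l
\qquad\text{for all }l\in[k].
\end{equation}
This is clear if there is one entry per arc. Otherwise, let $e$ be the first arc
whose number $n_e$ of entries is not $1$. At its tail, the two sides
of~\eqref{eq:tag} differ by $(n_e-1)\tau_e$ modulo $(E+1)\tau_e$. This is nonzero
because $0<|n_e-1|\le E$, which proves the claim.

\paragraph{Construction.}
Put
\[
L=k!,\quad s_l=\frac{L}{k+1-l},\quad h=4(E+1)LV',\quad \mu_l=2lLh,\quad
w_0=k^2Lh,\quad \Gamma=N+1.
\]
There are two kinds of jobs.
\begin{itemize}
\item For each entry $(u',v')$ of an arc from $i$ to $j$, there is a \emph{list
job} of class $i$ with
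\[
\bar p=s_ih\bigl(k^2-(j-i)^2\bigr)+s_iu'-s_jv',\qquad
\hat p=(2j-1)Lh+s_jv',\qquad w=w_0+L(u'-v').
\]
\item For each $l\in[k]$, there are $3\Gamma$ \emph{buffer jobs} of class $l$
with $\bar p=0$, $\hat p=\mu_l$ and weight $w_0$.
\end{itemize}
The choice of $h$ ensures that every list job satisfies
\begin{equation}\label{eq:range}
\bar p>0,\qquad \mu_{j-1}<\hat p<\mu_j,\qquad |w-w_0|\le\frac{w_0}{2(E+1)}.
\end{equation}
For an arc $e$ from $i$ to $j$ and for $l\ge i$, define
\[
b_e^{(l)}=h\Bigl(s_i\bigl(k^2-(j-i)^2\bigr)+L\bigl(2(j-l)-1\bigr)_+\Bigr).
\]
By~\eqref{eq:range}, a list job of this arc has
\begin{equation}\label{eq:adj}
p^{(l)}:=\bar p+(\hat p-\mu_l)_+=
\begin{cases}
b_e^{(l)}+s_iu' & \text{if } i\le l<j,\\
b_e^{(l)}+s_iu'-s_jv' & \text{if } l\ge j.
\end{cases}
\end{equation}
The first $j-i$ odd numbers add up to $(j-i)^2$, and $(k+1-l)s_l=L$. Therefore
\begin{equation}\label{eq:weight}
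\sum_{l=i}^kb_e^{(l)}=w_0\qquad\text{and}\qquad\sum_{l=i}^kp^{(l)}=w.
\end{equation}
The due dates are
\[
d^{(l)}=\Gamma\mu_l+Y_l,\qquad\text{where }
Y_l=\sum_{e:\ \mathrm{tail}(e)\le l}b_e^{(l)}+\sum_{l'\le l}s_{l'}\delta_{l'}.
\]
With $Y_0=0$, we have $Y_l-Y_{l-1}\ge-2LhE-LV'>-2Lh\Gamma$. So the due dates are
positive and strictly increasing. By~\eqref{eq:weight},
\[
\sum_lY_l=Ew_0+L\sum_l\delta_l=Ew_0.
\]
We ask for a feasible set of weight at least $(3k\Gamma+E)w_0$. The size bounds
are immediate, and in the lossless case every weight is $w_0$.

For a set $S$, let $y_l$ be the sum of $p^{(l)}$ over the list jobs in $S_l$, and
let $y_0=0$. By~\eqref{eq:weight}, the list jobs in $S$ have total weight
$\sum_ly_l$. Buffer jobs in $S_l$ have $\bar p+(\hat p-\mu_l)_+=0$.

$(\Longrightarrow)$ Given a solution, let $S$ consist of its $E$ list jobs and
all buffer jobs. By~\eqref{eq:tag} and~\eqref{eq:adj}, $y_l=Y_l$ for all $l$. So
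$S$ is feasible by Lemma~\ref{lem:feas}, and its weight is $(3k\Gamma+E)w_0$.

$(\Longleftarrow)$ Let $S$ be feasible and of at least the target weight. All
list jobs together weigh less than $2\Gamma w_0$, so $S$ omits fewer than
$2\Gamma$ buffer jobs. It thus contains at least $\Gamma$ buffer jobs of each
class. In $S_l$, only list jobs can have a deviation above $\mu_l$, and there are
fewer than $\Gamma$ of them. Hence $\mu_l$ is the $\Gamma$th largest deviation in
$S_l$, and Lemma~\ref{lem:feas} gives $y_l\le Y_l$.

To reach the target, the list jobs in $S$ must weigh at least
$Ew_0=\sum_lY_l$. It follows that $y_l=Y_l$ for all $l$, and that these jobs
weigh exactly $Ew_0$. By the last inequality in~\eqref{eq:range}, there are
exactly $E$ of them.

Let $\varepsilon_l$ be the left side of~\eqref{eq:tag} minus its right side for
these $E$ entries. Every $b_e^{(l)}$ is a multiple of $h$. Reducing
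$y_l-y_{l-1}=Y_l-Y_{l-1}$ modulo $h$ therefore gives
$s_l\varepsilon_l\equiv0\pmod h$. Since $|s_l\varepsilon_l|\le L(E+1)V'<h$, we
obtain $\varepsilon_l=0$. By the claim, the entries form a solution.
\end{proof}

\subsection{Encoding Cliques in Circulations}

We arrange a clique in a $\kappa\times m$ array and assign one row to each node.
Several arcs name a vertex for the same cell, and they must agree. When losses
are allowed, the sphere construction of \citet{Behrend} enforces this, much as in
the reduction from clique to $k$-sum by \citet{ALW}. In the lossless case, the
data of both ends of an arc enter both balance equations, and this argument
fails. We use instead Thomson's principle that a flow of potential differences
uniquely minimizes energy \citep[see][]{DS}.

\begin{lemma}\label{lem:clique}
Fix $\kappa,m\ge2$. Detecting a $\kappa m$-clique in a $q$-vertex graph reduces to
each of the following tasks:
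\begin{enumerate}[label=(\roman*)]
\item solving one list circulation instance with $V\le q^{m+o(1)}$;
\item deciding whether at least one of at most $q^{2m+o(1)}$ lossless instances
with $V\le q^{2m+o(1)}$ has a solution.
\end{enumerate}
Each instance has $\kappa+1$ nodes, $E=\binom\kappa2\binom m2+\kappa m$ arcs and
at most $Eq^4$ pairs, and is constructed in $q^{4+o(1)}$ time. All factors
$q^{o(1)}$ are at most $2^{C\sqrt{\log_2q}}$, where $C$ is computable from
$\kappa$ and $m$.
\end{lemma}

\begin{proof}
Let $\beta=2^{\lceil\sqrt{\log_2q}\,\rceil}$ and $t=\log_2\beta+5$. The vectors in
$\{0,\dots,\beta-1\}^t$ have at most $t\beta^2$ different squared Euclidean
norms, and $\beta^t/(t\beta^2)\ge q$. We may therefore identify the vertices with
distinct such vectors of a common squared norm $\rho$. They can be found by
enumeration, as $\beta^t=q^{1+o(1)}$.

We describe lists of integer vectors whose coordinates have absolute value at
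most $m\kappa^2\beta$. To obtain integers, map a vector $z$ to $\sum_cz_cR^{c-1}$,
where $R=Em\kappa^2\beta+1$. Each coordinate of the imbalance at a node has
absolute value less than $R$. So the imbalance is zero if and only if its image
is zero. Vectors of dimension $tm$ give $V\le R^{tm}=q^{m+o(1)}$, and vectors of
dimension $2tm$ give $V\le q^{2m+o(1)}$. Our vectors consist of $m$ blocks of
equal length, and $z^{[a]}$ denotes the vector with $z$ in block $a$ and zeros
elsewhere.

The nodes are $0,1,\dots,\kappa$, and there are two kinds of arcs.
\begin{itemize}
\item For each cell $(i,a)\in[\kappa]\times[m]$, there is a \emph{supply arc}
from $0$ to $i$. Its entries correspond to vertices $x$.
\item For all $1\le i<j\le\kappa$ and $1\le a<b\le m$, there is a \emph{test arc}
$e=(i,j,a,b)$ from $i$ to $j$. Its entries correspond to ordered $4$-cliques
$(x,y,x',y')$, which name vertices for the cells $(i,a),(j,a),(i,b),(j,b)$.
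\end{itemize}
The choices on the supply arcs define an array $(x_{ia})$ of vertices. Any two
cells belong to a common test arc. Hence, if all test arcs agree with the array,
then the array is a $\kappa m$-clique.

\paragraph{Proof of (i).}
A supply entry is the pair $\bigl(0,\,(\kappa-1)(m-1)x^{[a]}\bigr)$. A test entry
is the pair
\[
\bigl(x^{[a]}+(x')^{[b]},\ -y^{[a]}-(y')^{[b]}\bigr).
\]
Node $0$ is always balanced. Node $i\ge1$ is balanced in block $a$ exactly when
the $(\kappa-1)(m-1)$ vertices named for $(i,a)$ by test arcs have average
$x_{ia}$. All these vectors, including $x_{ia}$, lie on one sphere. By strict
convexity, the average is $x_{ia}$ exactly when they all equal $x_{ia}$. So a
solution exists if and only if a $\kappa m$-clique exists.

\paragraph{Proof of (ii).}
Each list entry is now a single vector, which serves as both $u$ and $v$. Let
$\psi_i(x)=(x,\,i\cdot x)\in\Z^{2t}$. For $i\ne j$, the difference
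$\psi_i(x)-\psi_j(y)$ determines both $x$ and $y$.

We construct one instance for each choice of vectors
$\Psi_1,\dots,\Psi_m\in\{0,\dots,\kappa^2\beta\}^{2t}$ and of integers
$\xi_e\in\{0,\dots,4t\kappa^2\beta^2\}$, one for each test arc, such that
\begin{equation}\label{eq:energy}
\sum_e\xi_e=(m-1)\sum_{a=1}^m
\Bigl(\kappa\rho\sum_{i=1}^{\kappa}(1+i^2)-\|\Psi_a\|^2\Bigr).
\end{equation}
Even without this condition, there are only $q^{2m+o(1)}$ choices. The list of
supply arc $(i,a)$ consists of the vectors
$(m-1)\bigl(\kappa\psi_i(x)-\Psi_a\bigr)^{[a]}$. The list of test arc
$e=(i,j,a,b)$ consists of those vectors
\[
\bigl(\psi_i(x)-\psi_j(y)\bigr)^{[a]}+\bigl(\psi_i(x')-\psi_j(y')\bigr)^{[b]}
\]
that come from a $4$-clique and have squared norm $\xi_e$. Instances with an
empty list are dropped.

Consider any array $(x_{ia})$ such that
\begin{equation}\label{eq:psi}
\sum_{i=1}^{\kappa}\psi_i(x_{ia})=\Psi_a\qquad\text{for all }a\in[m].
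\end{equation}
Its \emph{potential flow} assigns to test arc $e=(i,j,a,b)$ the vector
\[
g_e=\bigl(\psi_i(x_{ia})-\psi_j(x_{ja})\bigr)^{[a]}
+\bigl(\psi_i(x_{ib})-\psi_j(x_{jb})\bigr)^{[b]}.
\]
Between any two nodes of $[\kappa]$, exactly $m-1$ test arcs use block $a$. So
the net outflow of $g$ at node $i$ in block $a$ is
$(m-1)(\kappa\psi_i(x_{ia})-\Psi_a)$. This is what the supply entry for $x_{ia}$
delivers. Moreover, the identity
$\sum_{i<j}\|z_i-z_j\|^2=\kappa\sum_i\|z_i\|^2-\|\sum_iz_i\|^2$ shows that
$\sum_e\|g_e\|^2$ equals the right side of~\eqref{eq:energy}.

$(\Longrightarrow)$ Given a clique $(x_{ia})$, define $\Psi_a$ by~\eqref{eq:psi}
and put $\xi_e=\|g_e\|^2$. These values lie in the stated ranges and
satisfy~\eqref{eq:energy}. In the corresponding instance, choose $x_{ia}$ on the
supply arcs and $g_e$ on the test arcs. The nodes of $[\kappa]$ are balanced by
the preceding paragraph, and node $0$ is balanced by~\eqref{eq:psi}.

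$(\Longleftarrow)$ Suppose that one of the instances has a solution. Let
$(x_{ia})$ be the array chosen on the supply arcs, and let $f_e$ be the vector
chosen on test arc $e$. Balance at node $0$ gives~\eqref{eq:psi}. Let $g$ be the
potential flow of the array. Then $f-g$ has zero net outflow at every node of
$[\kappa]$.

Put $\pi_i=\sum_a\psi_i(x_{ia})^{[a]}$. For $e=(i,j,a,b)$, the vector $f_e-g_e$
vanishes outside blocks $a$ and $b$, and on those blocks $g_e$ agrees with
$\pi_i-\pi_j$. Hence
\[
\sum_e\langle f_e-g_e,\,g_e\rangle
=\sum_{e=(i,j,a,b)}\langle f_e-g_e,\,\pi_i-\pi_j\rangle=0,
\]
because the coefficient of each $\pi_i$ is the net outflow of $f-g$ at $i$.
Together with~\eqref{eq:energy}, this gives
\[
\sum_e\|f_e-g_e\|^2=\sum_e\|f_e\|^2-\sum_e\|g_e\|^2
=\sum_e\xi_e-\sum_e\|g_e\|^2=0.
\]
So $f=g$. Since $\psi_i(x)-\psi_j(y)$ determines $x$ and $y$, every test arc
agrees with the array. The array is therefore a clique.
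\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly $\alpha(k)\le\alpha_w(k)$. Proposition~\ref{prop:alg} gives
$\alpha_w(k)\le c\lceil k/r\rceil+2r$ for $k\ge r$. Taking $c/r$ close to
$\gamma_{\#}$ shows that $\limsup_k\alpha_w(k)/k\le\gamma_{\#}$. Taking $r=3$ and
$c$ close to $\omega$ gives $\alpha_w(k)\le\omega\lceil k/3\rceil+6$.

Now let $\kappa=k-1$, and suppose that $\RU$ with $k$ due dates can be solved in
$O(n^gD^\alpha)$ time. Fix $m\ge2$. Lemmas~\ref{lem:clique}(ii)
and~\ref{lem:sim} reduce $\kappa m$-clique detection to $q^{2m+o(1)}$ scheduling
instances with $k$ due dates, $n=O(q^4)$ and $D\le q^{2m+4+o(1)}$. In each
instance all weights are equal, so they can be replaced by $1$. Therefore
\[
\gamma\kappa m\le2m+4+4g+\alpha(2m+4).
\]
Dividing by $2m$ and letting $m\to\infty$ gives $\alpha\ge\gamma\kappa/2-1$. For
$\RW$, Lemma~\ref{lem:clique}(i) gives in the same way
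$\gamma\kappa m\le4+4g+\alpha(m+4)$, and hence $\alpha\ge\gamma\kappa$.

Finally, take $m=2$ in Lemma~\ref{lem:clique}(ii), and note that
$2^{C\sqrt{\log_2q}}\le2^{C^2}q$. The number of instances, $n$ and $D$ are then
at most $f(\kappa)q^{O(1)}$ for a computable $f$. An $f'(k_d)(nD)^{O(1)}$-time
algorithm would thus detect $2\kappa$-cliques in FPT time, which implies
$\mathrm{FPT}=\mathrm{W[1]}$.
\end{proof}

\section{The Robustness Parameter and the Number of Uncertain Jobs}
\label{sec:post}

We turn to the ex post variant. We show that a single deviation can impose two
scheduling criteria at once.

\begin{definition}
Problem $\BI$: Given jobs with deterministic processing times $p_j$ and due dates
$d_j$, and nonnegative integers $\Delta$ and $r$, determine whether some schedule
has completion times $C_j\le d_j+\Delta$ for all jobs, and $C_j>d_j$ for at most
$r$ jobs.
\end{definition}

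\citet[Theorem~1]{HHPS} prove that this problem is strongly NP-complete.

\subsection{Strong NP-Hardness for a Single Deviation}

\begin{lemma}\label{lem:post}
There is a polynomial-time reduction from $\BI$ to $\RX$ with $\Gamma=1$ and
$k_u\le2r+1$ that increases the largest number by at most a constant factor.
\end{lemma}

\begin{proof}
Jobs of length zero can be scheduled first and removed. If $r=0$ or $\Delta=0$,
then sorting by due dates decides the instance. So assume that all $p_j\ge1$,
that $\Delta\ge1$, and that $1\le r\le n$. Set $\Gamma=1$ and construct the
following jobs, written as $(\bar p,\hat p,d)$:
\begin{itemize}
\item a \emph{regular} job $(2p_j,\,0,\,2(d_j+\Delta)+1)$ for each given job $j$;
\item $r$ \emph{small} jobs $(0,1,0)$;
\item $r+1$ \emph{large} jobs $(0,2\Delta,2\Delta)$.
\end{itemize}
We ask for a schedule with at most $r$ tardy jobs in each scenario.

$(\Longrightarrow)$ Process the small jobs, then the large jobs, and then the
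regular jobs in the order of a given solution. Suppose that no large job
deviates. Then the large jobs complete by time $1$ and regular job $j$ completes
by $2C_j+1$, so only small jobs can be tardy. Suppose instead that a large job
deviates. Then all small and large jobs are early. Regular job $j$ completes at
$2C_j+2\Delta$, so it is tardy exactly when $C_j>d_j$. In both cases, at most $r$
jobs are tardy.

$(\Longleftarrow)$ Consider a schedule of value at most $r$. Let $C_j$ be the
completion times of the given jobs in the order induced by the regular jobs. When
the first small job deviates, all $r$ small jobs are tardy, so no regular job is.
Hence $2C_j\le2(d_j+\Delta)+1$, that is, $C_j\le d_j+\Delta$ for all $j$.

Now let the first large job deviate. If a regular job preceded it, then all $r+1$
large jobs would be tardy. So every regular job follows it and completes at
$2C_j+2\Delta$. Therefore at most $r$ jobs have $C_j>d_j$.
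\end{proof}

\subsection{W[1]-Hardness for the Number of Uncertain Jobs}

It remains to show that $\BI$ is W[1]-hard with respect to $r$. We reduce from
the following problem, which is W[1]-hard with respect to $k$
\citep[see][]{ALW}.

\begin{definition}
$k$-sum problem: Given positive integers $a_1\le\dots\le a_h$ with sum $A$, and
integers $1\le k<h$ and $0<B<A$, determine whether some $X\subseteq[h]$ has
$|X|=k$ and $a(X):=\sum_{x\in X}a_x=B$.
\end{definition}

Allowing a job to be tardy relieves the machine during an interval of length
$\Delta$. We represent each number by two adjacent intervals whose sizes vary in
opposite directions. Such pairs are used in hardness proofs for unsplittable flow
problems \citep{CMW,DGK}. Here all intervals must have the same length, and the
demand to be covered must come from the jobs themselves.

\begin{lemma}\label{lem:ksum}
There is a polynomial-time reduction from $k$-sum to $\BI$ with $r=2k$.
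\end{lemma}

\begin{proof}
Let $M=3A$, $\Delta=2hM+A$, and $t_x=2xM+\Delta$ for $x\in[h]$. Construct the
following jobs:
\begin{itemize}
\item for each $x\in[h]$, a job $L_x$ of length $2M-a_x$ due at $2xM$, and a job
$R_x$ of length $2M+a_x$ due at $t_x$;
\item $2k$ \emph{fillers} due at $2hM$, one of length $M+A-B$ and the others of
length $M$;
\item one further filler of length $2B$ due at $t_h$.
\end{itemize}
Say that job $j$ \emph{covers} time $t$ if $d_j\le t<d_j+\Delta$. Define the
\emph{excess} $\mathrm{ex}(t)=\sum_{j:d_j\le t}p_j-t$. For a set $T$ of jobs,
extend the due dates of the jobs in $T$ by $\Delta$. By the earliest due date
rule, all resulting due dates can be met if and only if, for every $t\ge0$,
\begin{equation}\label{eq:cover}
\text{the jobs of $T$ that cover $t$ have total length at least $\mathrm{ex}(t)$.}
\end{equation}
It suffices to check~\eqref{eq:cover} at the resulting due dates. The instance is
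a yes-instance exactly when some $T$ with $|T|\le2k$ satisfies~\eqref{eq:cover}.
Direct calculation gives
\begin{align*}
\mathrm{ex}(2xM)&\le0\quad(x<h), & \mathrm{ex}(2hM)&=2kM-B,\\
\mathrm{ex}(t_x)&=2kM-B-\textstyle\sum_{y>x}a_y\quad(x<h), &
\mathrm{ex}(t_h)&=2kM+B,\\
\mathrm{ex}(t_x+\Delta)&=2(k-x)M+B-A\quad(x\le h).
\end{align*}

$(\Longrightarrow)$ Given a solution $X$, let $T=\{L_x,R_x:x\in X\}$. Every
resulting due date is among the times listed above. Time $2hM$ is covered by the
jobs $L_y$ with $y\in X$, whose total length is $2kM-B$. Time $t_x$ is covered,
for each $y\in X$, by $L_y$ if $y>x$ and by $R_y$ if $y\le x$. These jobs have
total length at least $2kM-B$, and exactly $2kM+B$ when $x=h$. Time $t_x+\Delta$
is covered by the jobs $R_y$ with $y\in X$ and $y>x$. There are at least $k-x$ of
them, each longer than $2M$. So~\eqref{eq:cover} holds.

$(\Longleftarrow)$ Let $T$ satisfy~\eqref{eq:cover} with $|T|\le2k$. Every filler
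has length at most $M+A<2M$. Hence fewer than $k$ jobs have total length at most
$2(k-1)M+A=2kM-5A$. Likewise, $k$ jobs that include a filler have total length at
most $2kM-5A+M+A=2kM-A<2kM-B$.

No job covers both $2hM$ and $t_h=2hM+\Delta$. It follows that each of these two
times is covered by exactly $k$ jobs of $T$, none of which is a filler. Thus
$T=\{L_x:x\in X\}\cup\{R_y:y\in Y\}$ with $|X|=|Y|=k$.
Condition~\eqref{eq:cover} at these two times gives
\[
a(X)\le B\le a(Y).
\]
For each $x\in[h]$, we have $\mathrm{ex}(t_x)>2kM-5A$, so at least $k$ jobs of
$T$ cover $t_x$. This means that $|X\setminus[x]|+|Y\cap[x]|\ge k$, that is,
$|Y\cap[x]|\ge|X\cap[x]|$. Hence, for every $i\in[k]$, the $i$th smallest element
of $Y$ is at most the $i$th smallest element of $X$. As the numbers are sorted,
$a(Y)\le a(X)$. Therefore $a(X)=B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Strong NP-hardness follows from Lemma~\ref{lem:post} and the theorem of
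\citet{HHPS}. Lemmas~\ref{lem:ksum} and~\ref{lem:post} together reduce $k$-sum to
$\RX$ with $\Gamma=1$ and $k_u\le4k+1$, which proves W[1]-hardness.
\end{proof}

\section{Summary and Discussion}\label{sec:sum}

We bounded the best exponent of $D$ for robust scheduling with $k$ due dates by
the exponents of clique detection and clique counting. The upper bound improves
on the DP of \citet{GS} for large $k$. Its leading coefficient is below $0.791$,
and is at most $3/4$ if the announced bound $\omega\le9/4$ is used. The lower
bound shows that an exponent $ck+o(k)$ would give $\gamma\le2c$, and
$\gamma\le c$ in the weighted case. We also showed that their XP algorithm for
$\Gamma$ and their FPT algorithm for $k_u$ have no counterparts for the ex post
variant, unless $\mathrm{P}=\mathrm{NP}$ and $\mathrm{FPT}=\mathrm{W[1]}$,
respectively.

Two gaps remain in Theorem~\ref{thm:main}. The first is that our algorithm counts
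cliques, whereas our lower bounds start from detecting them. The second is the
factor of two for unit weights. It arises because, in our encoding, the single
number on a lossless arc has to identify the data at both of its ends. For the ex
post variant, we leave open whether W[1]-hardness with respect to $k_u$ persists
when numbers are encoded in unary.

\end{document}
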